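\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\kb}[1]{\ket{#1}\bra{#1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\HamCert}{\textnormal{\textsc{HamCert}}}
\newcommand{\HamChangePoint}{\textnormal{\textsc{HamChangePoint}}}

\title{Optimal autonomous Hamiltonian certification\\ and changepoint detection}
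\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quantum device can test its own calibration using product inputs and single-qubit measurements.
For $n$-qubit Hamiltonians of operator norm at most $M$, Flammia, Khitrin, Ma, Sikora, Tong and Zheng distinguish $\norm{H-H_0}_F\ge\epsilon$ from $\norm{H-H_0}_F\le\bigO(\epsilon/\sqrt n)$ in this way with $\bigO(nM^2\ln(1/\delta)/\epsilon^2)$ samples, where $\delta$ is the failure probability.
We remove both dependences on $n$, with the same operations and no locality or sparsity assumption.
For every fixed $\gamma>0$, our protocol distinguishes distance at least $\epsilon$ from distance at most $(1-\gamma)\epsilon$ with $\bigO(M^2\ln(1/\delta)/\epsilon^2)$ samples and total evolution time $\bigO(M\ln(1/\delta)/\epsilon^2)$.
Both bounds are optimal.
The cost is polynomial in $1/\gamma$, and one layer of single-qubit Pauli gates per experiment makes this dependence optimal up to logarithms.
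The same improvements hold for online changepoint detection.
The main ingredient is a single-qubit measurement procedure that detects a constant fraction of the infidelity with any target close to a product state.
\end{abstract}

\section{Introduction}

The Hamiltonian of a quantum device moves away from its calibrated value as the device runs.
A check for this drift should avoid the operations that may have drifted, entangling gates above all.
Flammia, Khitrin, Ma, Sikora, Tong and Zheng \cite{FKM} therefore introduced \emph{autonomous} protocols, in which the device prepares a product state, evolves it, and measures the qubits one at a time.
They gave such protocols for certifying a fixed Hamiltonian and for detecting a change in a sequence of Hamiltonians.

Their guarantees depend on the number of qubits $n$ in two places.
The sample complexity, evolution time and detection delay are proportional to $n$.
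Also, a device is only guaranteed to pass if its error is a factor $\sqrt n$ below the rejection threshold.
Both losses come from the state certification test of Gupta, He and O'Donnell \cite{GHO}, whose guaranteed rejection probability is a $1/n$ fraction of the infidelity.

We show that neither loss is necessary.
After a short evolution the ideal state is a product state plus a small correction.
The correction can be arbitrarily entangled, but the product component serves as a reference against which it can be cancelled.
We use this reference to find outcomes that the ideal state never produces, and that together capture a constant fraction of any error.

\subsection{Main results}

Throughout, $H$ and $H_0$ are traceless $n$-qubit Hamiltonians with $\norm H,\norm{H_0}\le M$, and $\norm A_F^2=2^{-n}\operatorname{Tr}(A^\dagger A)$.
We take $0<\epsilon\le2M$, $0<\gamma\le1$ and $0<\delta\le1/3$.
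Implied constants are absolute unless indicated.

A \emph{plain experiment} has three steps:
\begin{enumerate}
\item prepare a product of single-qubit stabilizer states;
\item apply $e^{-iHt}$ once, for some $t>0$;
\item measure each qubit projectively at most once, in a basis that may depend on the earlier outcomes.
\end{enumerate}
These are the operations used in \cite{FKM}.
There are no ancillas, entangling gates, controlled or reversed evolutions, or simulations of $H_0$ on the device.
For one refinement we also consider \emph{echo experiments}, which insert a single layer of single-qubit Pauli gates halfway through step 2.

\paragraph{Certification:}
The first problem concerns a Hamiltonian that stays fixed.

\begin{definition}[Hamiltonian certification problem \cite{FKM}]
In $\HamCert(\epsilon_1,\epsilon_2,\norm\cdot_F)$ one has a description of $H_0$ and access to evolution under $H$.
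The task is to accept if $\norm{H-H_0}_F\le\epsilon_1$ (the \emph{close} case) and to reject if $\norm{H-H_0}_F\ge\epsilon_2$ (the \emph{far} case).
\end{definition}

\begin{theorem}[Certification independent of system size]\label{thm:cert}
$\HamCert((1-\gamma)\epsilon,\epsilon,\norm\cdot_F)$ can be solved with failure probability at most $\delta$ using $N$ plain experiments of total evolution time $T$, where
\begin{equation}
N=\bigO\!\left(K_\gamma\frac{M^2\ln(1/\delta)}{\epsilon^2}\right),\qquad
T=\bigO\!\left(K_\gamma\frac{M\ln(1/\delta)}{\epsilon^2}\right),\qquad K_\gamma=\gamma^{-8}.
\end{equation}
With echo experiments, the same bounds hold with $K_\gamma=\gamma^{-2}\ln^6(2/\gamma)$.
\end{theorem}

Taking $\gamma=1/2$ saves a factor $n$ in both costs of \cite[Theorem~2]{FKM}, and raises the tolerated error from $\bigO(\epsilon/\sqrt n)$ to $\epsilon/2$.

The matching lower bound allows more operations.
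A \emph{general experiment} has an arbitrary input with ancillas, at most two forward evolutions separated by any known operation, and an arbitrary final measurement.
Experiments may be chosen adaptively, with only classical information passed between them.

\begin{theorem}[Optimality]\label{thm:lower}
Let $n\ge1$ and $\epsilon\le M/4$.
For some $H_0$, solving $\HamCert((1-\gamma)\epsilon,\epsilon,\norm\cdot_F)$ by general experiments with failure probability at most $\delta$ requires worst-case costs
\begin{equation}
N=\Omega\!\left(\frac{M^2\ln(1/\delta)}{\gamma^2\epsilon^2}\right),\qquad
T=\Omega\!\left(\frac{M\ln(1/\delta)}{\gamma^2\epsilon^2}\right).
\end{equation}
\end{theorem}

Thus plain experiments are optimal for each fixed $\gamma$.
Echo experiments are optimal in all parameters up to a factor $\ln^6(2/\gamma)$.

\paragraph{Changepoint detection:}
In the second problem, the $i$th experiment sees its own traceless Hamiltonian $H_i$, with $\norm{H_i}\le M$.

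\begin{definition}[Hamiltonian changepoint problem \cite{FKM}]
In $\HamChangePoint(\epsilon_1,\epsilon_2,\norm\cdot_F)$ an online algorithm chooses a step $N$ at which to raise an alarm.
It should run for a long time if every $H_i$ is close to $H_0$.
It should stop soon after step $\nu$ if $H_i$ is far from $H_0$ for all $i>\nu$.
\end{definition}

We write $\E_\infty[N]$ for the expected run length when every $H_i$ is close.
The delay $\overline\E[(N-\nu)^+]$ is that of Lorden \cite{Lorden}.
It is the conditional expectation of $(N-\nu)^+$ given the record of the first $\nu$ steps, maximized over that record, over $\nu$, and over the allowed sequences of Hamiltonians.

\begin{theorem}[Change detection independent of system size]\label{thm:online}
For every $A\ge e$, there is an algorithm for $\HamChangePoint((1-\gamma)\epsilon,\epsilon,\norm\cdot_F)$ that uses one plain (or echo) experiment per step and satisfies
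\begin{equation}
\E_\infty[N]\ge A,\qquad
\overline\E[(N-\nu)^+]=\bigO\!\left(K_\gamma\frac{M^2\ln A}{\epsilon^2}\right),
\end{equation}
with $K_\gamma$ as in Theorem~\ref{thm:cert}.
The delay in evolution time is $\bigO(K_\gamma M\ln A/\epsilon^2)$.

Conversely, fix $\gamma<1$, and let $\epsilon\le M/4$ and $A\ge(M/\epsilon)^8$.
For some $H_0$, every algorithm that uses one general experiment per step and guarantees $\E_\infty[N]\ge A$ has a delay of $\Omega_\gamma(M^2\ln A/\epsilon^2)$ steps.
\end{theorem}

This improves \cite[Theorem~4]{FKM} by the same factors as above.

\subsection{Comparison to alternative procedures}

The closest result after \cite{FKM} is due to Shin and Tong \cite{ShinTong}.
For $k$-local Hamiltonians with constant $k$, they separate distance $\epsilon/12^k$ from $\epsilon$ in time $\widetilde\bigO(n^{3/2}/\epsilon)$ with single-qubit operations.
Their bound is smaller than ours at sufficiently high precision, but it needs locality and repeated control pulses, and it grows with $n$.
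Time $\bigO(1/\epsilon)$ is possible with controlled and reversed evolution \cite{Gao}, or with multi-qubit control for local Hamiltonians \cite{Bluhm}.

For general Hamiltonians with $M=1$, Sinha and Tong \cite{SinhaTong} certify $H_0=0$ in time $\bigO(1/\epsilon^2)$ by Bell sampling.
Escudero Guti\'errez, Lee and Zur \cite[Result~2]{ELZ} prove that every protocol with forward evolution needs time $\Omega(\min\{1/\epsilon^2,2^{n/2}/\epsilon\})$ when $n\ge7$ and $\epsilon<1/8$; see also \cite{Allen}.
Rescaling shows that, for constant $\gamma,\delta$, $n\ge7$ and $2^{-n/2}\le\epsilon/M<1/8$, our evolution time is optimal even among forward-evolution protocols with unlimited entanglement and control.

Coladangelo, Li and Slote \cite{CLS} obtain constant tolerance with single-qubit measurements for almost all target states.
That guarantee does not cover every state needed here.
Corollary~\ref{cor:state} covers every state in a fixed neighborhood of the product states, and so removes the factors of $n$ in \cite{GHO} for this class.

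Several ingredients come from earlier work.
Random stabilizer product inputs, evolution times of order $1/M$ and the use of CUSUM follow \cite{FKM}.
Our erasure step is a form of the balanced basis in \cite[Lemma~6]{GHO}.
Making single-flip amplitudes vanish is familiar from the multipartite Schmidt decomposition \cite{CHS}.
Isolating one flipped qubit is related to the method of Valiant and Vazirani \cite{VV} and to the last-arrival problem \cite{Wastlund}.
Interpolation in time \cite{Franca} and random Pauli pulses \cite{HTFS} are established tools in Hamiltonian learning.
The lower bounds apply standard arguments, including one of Lai \cite{Lai}, to the family of Zhou and Gong \cite[Lemma~5.1]{ZG}.
Our main contribution is the measurement procedure and its analysis.

We have not optimized the constants, which are large.
Like \cite{FKM}, we assume ideal preparation and measurement.
We leave open whether plain experiments can match the dependence on $\gamma$ achieved by echo experiments.

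\section{Hamiltonian certification protocol}

Section~\ref{sec:protocol} specifies the protocol, and Section~\ref{sec:analysis} proves Theorem~\ref{thm:cert}.
The classical computation is discussed in Appendix~\ref{app:classical}.

\subsection{Adaptive protocol}\label{sec:protocol}

An experiment has three parameters: a real number $s$ with $|s|\le1/32$, and probabilities $x,v\in[0,1]$.
The symbol $\ket\zero$ denotes the all-zero state of whichever qubits are under discussion.

Draw $\ket\psi$ uniformly from $\{\ket0,\ket1,\ket+,\ket-,\ket{{+i}},\ket{{-i}}\}^{\otimes n}$, and fix a product unitary $F$ with $F\ket\zero=\ket\psi$.
Draw a Pauli string $Q$ with independent factors, each set to $I$ with probability $v$ and otherwise uniform on $\{I,X,Y,Z\}$.
Put
\begin{equation}
U_H(s)=Qe^{-iHt/2}Qe^{-iHt/2},\qquad t=\frac{s^2}{2M}.
\end{equation}
We measure the state $F^\dagger U_H(s)\ket\psi$.
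The final factor $F^\dagger Q$ is absorbed into the measurement bases, so this is an echo experiment.
It is plain when $v=1$.
The ideal state is
\begin{equation}\label{eq:hyp}
\phi(s)=F^\dagger U_{H_0}(s)\ket\psi=\ket\zero+s^2f(s).
\end{equation}

In classical descriptions we let $s$ be complex.
Set $r=1/16$ and $\D=\{s:|s|\le r/2\}$.
Analytic on $\D$ means analytic on a neighborhood of $\D$.
For an analytic scalar or matrix function $B$, the function $B^\sharp(s)=B(\bar s)^\dagger$ is analytic and equals $B(s)^\dagger$ for real $s$.
For entire vector functions, define
\begin{equation}
\langle g,\tilde g\rangle_r=\frac1{2\pi}\int_0^{2\pi}\langle g(re^{i\theta}),\tilde g(re^{i\theta})\rangle\,d\theta,\qquad \norm g_r^2=\langle g,g\rangle_r.
\end{equation}
Cauchy's formula gives $\norm{g(s)}\le2\norm g_r$ on $\D$.
The function $f$ in \eqref{eq:hyp} is entire, and $\norm f_r\le(e^{r^2/2}-1)/r^2\le1$.

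During the measurement we maintain a \emph{hypothesis} on the unmeasured qubits.
It starts as $\phi$.
Each observed bra maps the current hypothesis to a scalar multiple of the next one.
We use the following operations.

\paragraph{Erasure:}
Let the hypothesis be $\ket\zero+s^pg(s)$ with $p\in\{1,2\}$.
Write $g=\ket0g_0+\ket1g_1$ with respect to the qubit to be erased.
Choose $|\omega|=1$ with $\operatorname{Re}\langle g_0,\omega g_1\rangle_r=0$, and measure with the bras $(\bra0\pm\omega\bra1)/\sqrt2$.
The new hypothesis is
\begin{equation}\label{eq:erase}
\ket\zero+s^p(g_0\pm\omega g_1),\qquad\text{and}\qquad \norm{g_0\pm\omega g_1}_r=\norm g_r.
\end{equation}
Erasure therefore removes a qubit without changing the size of the correction.

\paragraph{Scans:}
Number the unmeasured qubits $1,2,\ldots$.
A scan with \emph{tilts} $z_1(s),z_2(s),\ldots$ measures qubit $k$ in the basis given by the bras
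\begin{equation}
\bra{a_k}=\bra0+z_k^\sharp\bra1\quad(\text{no click}),\qquad \bra1-z_k\bra0\quad(\text{click}),
\end{equation}
and stops at the first click.
For real $s$ these bras are orthogonal, with squared norm $1+|z_k|^2$.
Define
\begin{equation}
A_k=\bra{a_1}\cdots\bra{a_{k-1}}\bra0\otimes I,\qquad
J_k=\bra{a_1}\cdots\bra{a_{k-1}}\bra1\otimes I,\qquad
B_k=J_k-z_kA_k.
\end{equation}
A first click at $k$ applies $B_k$, up to normalization.
The maps $A_k$ and $J_k$ depend only on earlier tilts, and satisfy $A_k\ket\zero=\ket\zero$ and $J_k\ket\zero=0$.
We choose the tilts recursively in two ways.

The \emph{first scan} starts from $\ket\zero+s^2f$ and uses
\begin{equation}
z_k(s)=s\zeta_k,\qquad \zeta_k=\norm{J_kf}_r.
\end{equation}
After a click at $k$ the hypothesis becomes $\ket\zero+sg$, because
\begin{equation}\label{eq:click}
B_k(\ket\zero+s^2f)=-s\zeta_k(\ket\zero+sg),\qquad g=sA_kf-J_kf/\zeta_k.
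\end{equation}
If $\zeta_k=0$, then $J_kf$ vanishes identically, and we read $J_kf/\zeta_k$ as $0$.
The purpose of this tilt is to keep the hypothesis close to $\ket\zero$ even after a click.

The \emph{final scan} starts from $\chi=\ket\zero+sg$ and uses
\begin{equation}\label{eq:final}
z_k=\frac{\bra\zero J_k\chi}{\bra\zero A_k\chi},\qquad\text{so that}\qquad\bra\zero B_k\chi=0.
\end{equation}
After a click, it measures the remaining qubits in the computational basis and \textbf{rejects} if none gives $1$.
In all other cases, including when there is no click, it \textbf{accepts}.

\medskip
The final scan detects errors that flip exactly one qubit.
To detect an error with an unknown number of flips, Algorithm~\ref{alg:state} scans in random order.
The position of the first click determines how many qubits to keep, so that exactly one flip remains with constant probability.

\begin{algorithm}[ht]
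\caption{State certification subroutine}\label{alg:state}
\KwIn{One copy of a state, a hypothesis $\ket\zero+s^2f(s)$, parameters $s,x$.}
\KwOut{\textbf{Accept} or \textbf{Reject}}
\textbf{Mark} each qubit independently with probability $x$, and \textbf{erase} the marked qubits\;
\textbf{Order} the other qubits by independent uniform labels in $[0,1]$\;
With probability $1/5$, \textbf{return} the result of the final scan on these qubits (with $g=sf$)\;
\textbf{Run} the first scan along the qubits with labels at most $1/2$\;
If there is no click, \textbf{return Accept}; otherwise let $u$ be the label of the click\;
\textbf{Erase} the qubits with labels in $(u,1-u]$\;
\textbf{Return} the result of the final scan on the qubits with labels in $(1-u,1]$\;
\end{algorithm}

\paragraph{Scores:}
Finally, we combine several parameter choices to recover the Frobenius norm.
Let $L=\lceil\log_2(16/\gamma)\rceil$.
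Lemma~\ref{lem:weights} supplies pairs $(x_j,v_j)$ and real weights $c_j$; put $\Lambda=\sum_j|c_j|$.
Let $m$ be the least positive integer with $2880\,\Lambda\,4^{1-m}\le\gamma/16$.
For $q\in\{\pm1,\ldots,\pm m\}$, set
\begin{equation}
\ell_q=(-1)^{q+1}\binom{2m}{m+q}\Big/\binom{2m}{m},\qquad C=\sum_q q^{-2}\in[2,3.3].
\end{equation}
Also set
\begin{equation}
\sigma=\frac1{64m},\qquad a=\frac{\sigma^4}{20C\Lambda},\qquad
\lambda=\frac{\gamma}{8\cdot10^4\Lambda},\qquad
\xi_*=\frac{\epsilon^2}{M^2},\qquad \beta=\frac{\gamma\lambda a\xi_*}4.
\end{equation}

\begin{algorithm}[ht]
\caption{Hamiltonian certification subroutine}\label{alg:score}
\KwIn{$H_0,M,\epsilon,\gamma$, and access to evolution under $H$.}
\KwOut{A real score $V$}
\textbf{Sample} $j$ with probability $|c_j|/\Lambda$, and independently $q$ with probability $1/(Cq^2)$\;
\textbf{Run} one experiment with $(s,x,v)=(q\sigma,x_j,v_j)$, measuring by Algorithm~\ref{alg:state}\;
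\textbf{Set} $W=\operatorname{sgn}(c_j)\ell_q/q^2$ if it rejects, and $W=0$ otherwise\;
\textbf{Return} $V=\lambda\bigl(W-(1-\gamma/2)a\xi_*\bigr)$\;
\end{algorithm}

The certification protocol runs Algorithm~\ref{alg:score} independently $N=\lceil\ln(1/\delta)/\beta\rceil$ times, and rejects if the sum of the scores is positive.

\subsection{Detailed analysis of the adaptive protocol}\label{sec:analysis}

We begin with a bound on scans that does not depend on their length.

\begin{lemma}\label{lem:scan}
At any point $s$ where $\sum_{j<k}|z_j^\sharp|^2\le1/4$, we have $\norm{A_j}\le2$ for $j\le k$, and
\begin{equation}
\sum_{j\le k}\norm{J_j\eta}^2\le4\norm\eta^2\qquad\text{for every vector }\eta.
\end{equation}
\end{lemma}

\begin{proof}
First, $\norm{A_j}^2=\prod_{i<j}(1+|z_i^\sharp|^2)\le e^{1/4}$.

For $0\le i<j$, let $E_{ij}=\bra{0^{j-i-1}1}\otimes I$ act on the qubits after qubit $i$.
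For fixed $i$ these maps select disjoint sets of basis strings, so $\sum_j\norm{E_{ij}\eta'}^2\le\norm{\eta'}^2$ for every $\eta'$.
Expand $\bra{a_1}\cdots\bra{a_{j-1}}$ and group the terms by the position of their last $1$.
This gives
\begin{equation}
J_j=E_{0j}+\sum_{1\le i<j}z_i^\sharp E_{ij}J_i.
\end{equation}
Let $S^2=\sum_{j\le k}\norm{J_j\eta}^2$.
The triangle inequality in the direct sum over $j$, followed by Cauchy--Schwarz, gives
\[
S\le\norm\eta+\sum_{i<k}|z_i^\sharp|\,\norm{J_i\eta}\le\norm\eta+S/2.\qedhere
\]
\end{proof}

The \emph{rejection operator} of a test is the operator $R$ such that a state $\rho$ is rejected with probability $\operatorname{Tr}(R\rho)$.

\begin{proposition}\label{prop:test}
Let $\phi(s)=\ket\zero+s^2f(s)$, where $f$ is entire and $\norm f_r\le1$.
Algorithm~\ref{alg:state} is well defined for real $s\in\D$.
Its rejection operator extends to an analytic function $R(s)$ on $\D$, with
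\begin{equation}
\norm{R(s)}\le144,\qquad R(s)\phi(s)=0,\qquad
R(0)=\frac15\Bigl(I-(\kb0+x\kb1)^{\otimes n}\Bigr).
\end{equation}
\end{proposition}

\begin{proof}
The labels matter only through finitely many comparisons.
Hence $R$ is a finite convex combination, with weights independent of $s$, of the operators obtained by fixing all classical random choices.
We fix these choices until the last step.

\emph{The tilts are small.}
By \eqref{eq:erase}, the initial erasures preserve $\norm f_r\le1$.
In the first scan, suppose inductively that $\sum_{j<k}\zeta_j^2\le4$.
Then $\sum_{j<k}|z_j^\sharp|^2\le4r^2\le1/4$ for $|s|\le r$.
Averaging Lemma~\ref{lem:scan} over $|s|=r$ gives $\sum_{j\le k}\zeta_j^2\le4\norm f_r^2\le4$, which continues the induction.
After a click, \eqref{eq:click} gives $\norm g_r\le2r+1\le2$, and later erasures preserve this bound.

Every final scan thus starts from $\chi=\ket\zero+sg$ with $\norm g_r\le2$.
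In particular, $\norm{sg(s)}\le1/8$ on $\D$.
Suppose its first $k-1$ tilts are analytic and satisfy $\sum_{j<k}|z_j|^2\le1/4$ throughout $\D$.
The same bound holds for the $z_j^\sharp$, since $\D$ is closed under conjugation.
By Lemma~\ref{lem:scan}, the first $k$ denominators in \eqref{eq:final} have modulus at least $1-2/8=3/4$.
So $z_k$ is analytic, and
\begin{equation}
\sum_{j\le k}|z_j|^2\le\frac{16}9\sum_{j\le k}\norm{J_j\,sg}^2\le\frac19.
\end{equation}
By induction, both kinds of scan satisfy $\sum_k|z_k|^2\le1/4$ on $\D$.

\emph{Analyticity and the norm bound.}
Consider a scan that accepts if there is no click, and that continues after a click at $k$ with a test whose rejection operator is $R_k$.
Its rejection operator extends analytically as
\begin{equation}\label{eq:scanR}
\sum_k w_kB_k^\sharp R_kB_k,\qquad w_k=\prod_{j\le k}(1+z_jz_j^\sharp)^{-1}.
\end{equation}
Since $\sum_j|z_jz_j^\sharp|\le1/4$, we have $|w_k|\le4/3$.
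Lemma~\ref{lem:scan} gives
\begin{equation}
\Bigl(\sum_k\norm{B_k\eta}^2\Bigr)^{1/2}\le2\norm\eta+\tfrac12\cdot2\norm\eta=3\norm\eta.
\end{equation}
Use this at $s$ and at $\bar s$.
By Cauchy--Schwarz, \eqref{eq:scanR} has norm at most $12\max_k\norm{R_k}$.

An erasure followed by tests $R_\pm$ has rejection operator $\sum_\pm\kb{e_\pm}\otimes R_\pm$, where $\{\ket{e_\pm}\}$ is an orthonormal basis independent of $s$.
This preserves analyticity and does not increase the largest norm.
In the final scan, $R_k=\kb\zero$.
Each branch contains at most two scans, so $\norm{R(s)}\le12^2$.

\emph{The hypothesis is never rejected.}
By \eqref{eq:final} and \eqref{eq:scanR}, the operator of a final scan annihilates its hypothesis.
By \eqref{eq:erase} and \eqref{eq:click}, each earlier operation maps the hypothesis to a multiple of the next one.
Working backwards gives $R(s)\phi(s)=0$.

\emph{The value at zero.}
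At $s=0$ all tilts vanish.
The final scan is then the projector onto strings with exactly one $1$, whatever the hypothesis.
The first scan locates the first $1$ of a string.
Each erasure contributes an identity factor, since $R_+(0)=R_-(0)$.
So $R(0)$ is diagonal in the computational basis.

Now average over the random choices, for a string with $w$ unmarked ones.
If $w=0$, it is never rejected.
If $w=1$, it is rejected exactly when the algorithm returns in line 3, which has probability $1/5$.
If $w\ge2$, it is rejected exactly when the algorithm passes line 3, the first $1$ has a label $u\le1/2$, and exactly one $1$ has a label above $1-u$.
This has probability
\begin{equation}
\frac45\int_0^{1/2}w(w-1)\,u\,(1-2u)^{w-2}\,du=\frac45\cdot\frac14=\frac15.
\end{equation}
A string with $k\ge1$ ones has an unmarked one with probability $1-x^k$, which gives the formula for $R(0)$.
\end{proof}

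We record a consequence for state certification.

\begin{corollary}\label{cor:state}
There is an absolute constant $\eta_0>0$ with the following property.
Every pure state $\ket\phi$ with squared overlap at least $1-\eta_0$ with a product state has an adaptive single-qubit test whose rejection operator satisfies
\[
\tfrac16(I-\kb\phi)\preceq R\preceq\tfrac14(I-\kb\phi).
\]
\end{corollary}

\begin{proof}
After a local change of basis, $\ket\phi\propto\ket\zero+s^2f$ for a constant unit vector $f$ and a real $s=\bigO(\eta_0^{1/4})$.
Take $x=0$.
Proposition~\ref{prop:test} and the Schwarz lemma give $\norm{R(s)-R(0)}=\bigO(|s|)$.
Hence the Hermitian operator $R(s)-\frac15(I-\kb\phi)$ has norm $\bigO(|s|)$ and annihilates $\ket\phi$.
Choose $\eta_0$ so that $s\in\D$ and this norm is at most $1/30$.
\end{proof}

We return to Hamiltonians.
Expand $\Delta=H-H_0=\sum_{P\ne I}\Delta_PP$ in Pauli strings, and put
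\begin{equation}
\xi=\frac{\norm\Delta_F^2}{M^2},\qquad \bar\xi=\max(\xi,\xi_*),\qquad
\kappa_{x,v}(k)=\Bigl(1-\bigl(\tfrac{1+2x}3\bigr)^k\Bigr)\frac{1+v^k}2.
\end{equation}

\begin{lemma}\label{lem:prob}
The experiment with parameters $(s,x,v)$ rejects with probability $s^4G_{x,v}(s)$, where $G_{x,v}$ is analytic on $\D$ and
\begin{equation}
|G_{x,v}(s)|\le144\,\bar\xi,\qquad
G_{x,v}(0)=\frac1{20M^2}\sum_{P\ne I}\kappa_{x,v}(\wt(P))\,\Delta_P^2.
\end{equation}
\end{lemma}

\begin{proof}
Let $D(s)=(U_H(s)-U_{H_0}(s))/s^2$, an entire function.
For complex $\tau$, Duhamel's formula
\[
e^{-iH\tau}-e^{-iH_0\tau}=-i\tau\int_0^1e^{-iH\tau u}\,\Delta\,e^{-iH_0\tau(1-u)}\,du
\]
bounds the Frobenius norm of the left side by $|\tau|e^{M|\tau|}\norm\Delta_F$.
Applying this to both halves of the evolution gives $\norm{U_H-U_{H_0}}_F\le|t|e^{M|t|}\norm\Delta_F$.
Therefore
\begin{equation}\label{eq:D}
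\norm{D(s)}_F\le\tfrac23\sqrt\xi\qquad(s\in\D).
\end{equation}

The measured state is $\phi(s)+s^2F^\dagger D(s)\ket\psi$.
For real $s$, the operator $R(s)$ is Hermitian and annihilates $\phi(s)$.
The rejection probability is thus $s^4G_{x,v}(s)$, with
\begin{equation}
G_{x,v}(s)=\E_{\psi,Q}\,\bra\psi D^\sharp(s)\,F R(s)F^\dagger\,D(s)\ket\psi.
\end{equation}
Although $R$ depends on $\psi$ and $Q$, its norm is always at most $144$.
For fixed $Q$ we have $\E_\psi\norm{D\ket\psi}^2=\norm D_F^2$, since $\E\kb\psi=2^{-n}I$.
Cauchy--Schwarz and $\norm D_F^2\le\bar\xi$ give the bound on $G_{x,v}$.

At zero, $D(0)=-i\Delta^Q/(2M)$, where $\Delta^Q=(\Delta+Q\Delta Q)/2$ consists of the terms of $\Delta$ that commute with $Q$.
Also,
\[
FR(0)F^\dagger=\frac15\Bigl(I-\bigotimes_{j=1}^n\bigl(xI+(1-x)\kb{\psi_j}\bigr)\Bigr).
\]
For single-qubit Paulis $P_j,P_j'$, averaging over the six input states gives
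\begin{equation}
\E\,\bra{\psi_j}P_j\bigl(xI+(1-x)\kb{\psi_j}\bigr)P_j'\ket{\psi_j}=
\begin{cases}0&P_j\ne P_j',\\ 1&P_j=P_j'=I,\\ (1+2x)/3&P_j=P_j'\ne I.\end{cases}
\end{equation}
So cross terms between distinct strings vanish, and a string $P$ that commutes with $Q$ contributes
$\Delta_P^2\bigl(1-(\frac{1+2x}3)^{\wt(P)}\bigr)/(20M^2)$.
Finally, $P$ commutes with $Q$ with probability $(1+v^{\wt(P)})/2$.
\end{proof}

This lemma already removes the dependence on $n$.
For $x=0$ and $v=1$, we have $\xi/30\le G_{0,1}(0)\le\xi/20$, and $|G_{0,1}(s)-G_{0,1}(0)|=\bigO(|s|\bar\xi)$.
Counting rejections at one small constant $s$ therefore separates $\epsilon/2$ from $\epsilon$.
To reach every $\gamma$, we must cancel the dependence on the Pauli weight and the bias from $s\ne0$.

\begin{lemma}\label{lem:weights}
For each integer $L\ge1$ there are finitely many pairs $(x_j,v_j)\in[0,1]^2$ and real numbers $c_j$ with
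\begin{equation}\label{eq:weights}
\Bigl|\sum_jc_j\kappa_{x_j,v_j}(k)-1\Bigr|\le2^{-L}\qquad\text{for all integers }k\ge1.
\end{equation}
They can be chosen so that either \textnormal{(a)} every $v_j=1$ and $\sum_j|c_j|\le\frac32(8e/3)^L$, or \textnormal{(b)} $\sum_j|c_j|=4L$.
\end{lemma}

\begin{proof}
(a) For $j=0,\ldots,L$, let $x_j=j/(2L)$ and $y_j=(1+2x_j)/3\in[1/3,2/3]$.
Then $\kappa_{x_j,1}(k)=1-y_j^k$.
Define
\[
b(z)=\prod_{j=0}^L\frac{z-y_j}{1-y_jz},\qquad c_j=-\frac{b(0)}{y_j\,b'(y_j)}.
\]
On the unit circle $|b|=1$.
The $y_j$ have mean $1/2$, so $|b(0)|\le2^{-L-1}$ by the AM--GM inequality.
The residue theorem gives
\[
1-\sum_jc_j(1-y_j^k)=\frac1{2\pi i}\oint_{|z|=1}\frac{b(0)(1-z^k)}{z\,b(z)}\,dz,
\]
and the right side has modulus at most $2^{-L}$.
Since $0<1-y_iy_j\le8/9$, we have $|b'(y_j)|\ge(3/(8L))^L\,j!\,(L-j)!$.
Hence
\[
\sum_j|c_j|\le3\cdot2^{-L-1}\Bigl(\frac{8L}3\Bigr)^L\frac{2^L}{L!}\le\frac32\Bigl(\frac{8e}3\Bigr)^L.
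\]

(b) Use the identity
\[
2\sum_{j=0}^{L-1}\kappa_{0,3^{-j}}(k)-2L\,\kappa_{0,0}(k)=(1-3^{-k})\sum_{j=0}^{L-1}3^{-jk}=1-3^{-Lk}.\qedhere
\]
\end{proof}

We use choice (a) for plain experiments and choice (b) for echo experiments.
In both cases $\Lambda\ge1/2$, by \eqref{eq:weights} and $0\le\kappa\le1$.

\begin{lemma}\label{lem:score}
The score of Algorithm~\ref{alg:score} satisfies $V\le1$, and
\begin{equation}
\E\,e^{V}\le e^{-\beta}\ \text{ in the close case},\qquad
\E\,e^{-V}\le e^{-\beta}\ \text{ in the far case}.
\end{equation}
Moreover, $1/\beta=\bigO(K_\gamma M^2/\epsilon^2)$.
\end{lemma}

\begin{proof}
Write $G_j=G_{x_j,v_j}$, which is real on the real axis.
By the definition of $\ell_q$ and the mean value theorem for finite differences,
\[
\binom{2m}m\Bigl|G_j(0)-\sum_{q\ne0}\ell_qG_j(q\sigma)\Bigr|
=\Bigl|\sum_{q=-m}^m(-1)^q\binom{2m}{m+q}G_j(q\sigma)\Bigr|
=\sigma^{2m}\,|G_j^{(2m)}(s_0)|
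\]
for some real $s_0$ with $|s_0|\le m\sigma=1/64$.
The disc of radius $m\sigma$ about $s_0$ lies in $\D$.
Cauchy's estimate and $m!/m^m\le2^{1-m}$ give
\begin{equation}\label{eq:interp}
\Bigl|G_j(0)-\sum_{q\ne0}\ell_qG_j(q\sigma)\Bigr|\le144\,\bar\xi\,\frac{(m!)^2}{m^{2m}}\le144\,\bar\xi\,4^{1-m}.
\end{equation}

By Lemma~\ref{lem:prob}, $\E W=20a\sum_jc_j\sum_{q\ne0}\ell_qG_j(q\sigma)$.
By \eqref{eq:weights}, $|20\sum_jc_jG_j(0)-\xi|\le2^{-L}\xi$.
Combining these with \eqref{eq:interp} and the choices of $L$ and $m$,
\begin{equation}
|\E W-a\xi|\le a\bar\xi\bigl(2^{-L}+2880\,\Lambda\,4^{1-m}\bigr)\le\gamma a\bar\xi/8.
\end{equation}
Since $|\ell_q|\le1$, we have $|W|\le1$ and
\begin{equation}
\E W^2\le\sum_{q\ne0}\frac1{Cq^2}\cdot\frac{(q\sigma)^4}{q^4}\cdot144\,\bar\xi=144\,\sigma^4\bar\xi\le10^4\Lambda a\bar\xi.
\end{equation}
As $\lambda\le1$, it follows that $V\le1$.
The inequality $e^u\le1+u+u^2$ for $|u|\le1$ gives
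\begin{equation}
\ln\E\,e^{\pm\lambda W}\le\pm\lambda\E W+\lambda^2\E W^2\le\lambda a(\pm\xi+\gamma\bar\xi/4).
\end{equation}
In the close case, $\xi\le(1-\gamma)\xi_*$ and $\bar\xi=\xi_*$, so
\[
\ln\E\,e^V\le\lambda a\xi_*\bigl((1-3\gamma/4)-(1-\gamma/2)\bigr)=-\beta.
\]
In the far case, $\bar\xi=\xi\ge\xi_*$, so
\[
\ln\E\,e^{-V}\le\lambda a\xi_*\bigl(-(1-\gamma/4)+(1-\gamma/2)\bigr)=-\beta.
\]

Finally, $1/\beta=\bigO(\Lambda^2m^4/(\gamma^2\xi_*))$, and $m=\bigO(\ln(2/\gamma))$ for both choices of weights.
For choice (a), $\log_2(8e/3)<2.9$ gives $\Lambda=\bigO(\gamma^{-2.9})$, so $\Lambda^2m^4/\gamma^2=\bigO(\gamma^{-8})$.
For choice (b), $\Lambda=\bigO(\ln(2/\gamma))$, so $\Lambda^2m^4/\gamma^2=\bigO(\gamma^{-2}\ln^6(2/\gamma))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cert}]
Apply Markov's inequality to $\exp(\pm\sum_{i\le N}V_i)$.
By Lemma~\ref{lem:score}, the error probability in either case is at most $e^{-N\beta}\le\delta$.
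The bound on $N$ follows from the bound on $1/\beta$.
Each experiment has $t\le1/M$, so $T\le N/M$.
\end{proof}

\section{Hamiltonian changepoint detection}

Lemma~\ref{lem:score} concerns a single experiment, so it applies when the Hamiltonian differs from step to step.
We accumulate its scores with Page's rule \cite{Page}.

\subsection{Cumulative sum (CUSUM)}

Given scores $V_1,V_2,\ldots$ and a threshold $h>0$, set
\begin{equation}\label{eq:cusum}
S_0=0,\qquad S_i=(S_{i-1}+V_i)^+,\qquad N=\inf\{i:S_i\ge h\}.
\end{equation}
Our scores are not log-likelihood ratios, so we include the standard bounds in the form we need.

\begin{lemma}\label{lem:cusum}
Let the $V_i$ be independent and integrable, with $V_i\le1$.
If $\E\,e^{V_i}\le1$ for all $i$, then $\E N\ge e^h$.
If $\E V_i\ge\beta>0$ for all $i>\nu$, then the expectation of $(N-\nu)^+$, given the first $\nu$ steps, is at most $(h+1)/\beta$.
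\end{lemma}

\begin{proof}
Let $\Sigma_0=0$ and $\Sigma_i=(1+\Sigma_{i-1})e^{V_i}=\sum_{k=1}^ie^{V_k+\cdots+V_i}$.
Under the first assumption $\Sigma_i-i$ is a supermartingale, so $\E\,\Sigma_{\min(N,i)}\le\E N$.
We may assume that $N$ is almost surely finite.
Then $\Sigma_N\ge e^{S_N}\ge e^h$, and Fatou's lemma gives the first claim.

For the second, let $\tau$ be the first $j$ with $V_{\nu+1}+\cdots+V_{\nu+j}\ge h$.
It is independent of the first $\nu$ steps, and $(N-\nu)^+\le\tau$.
The sum stopped at $\min(\tau,j)$ is at most $h+1$.
Optional stopping gives $\beta\,\E\min(\tau,j)\le h+1$, and we let $j\to\infty$.
\end{proof}

\subsection{Hamiltonian changepoint algorithm and analysis}

At step $i$, run Algorithm~\ref{alg:score} with fresh randomness to obtain $V_i$.
Update \eqref{eq:cusum} with $h=\ln A$, and raise the alarm at step $N$.

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:online}]
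If $H_i$ is close, Lemma~\ref{lem:score} gives $\E\,e^{V_i}\le1$.
If $H_i$ is far, the same lemma and Jensen's inequality give $\E V_i\ge\beta$.
By Lemma~\ref{lem:cusum}, $\E_\infty[N]\ge A$ and
\[
\overline\E[(N-\nu)^+]\le\frac{1+\ln A}\beta=\bigO\!\left(K_\gamma\frac{M^2\ln A}{\epsilon^2}\right).
\]
Each step takes evolution time at most $1/M$, which gives the bound in time.
\end{proof}

The converse is proved in Appendix~\ref{app:lower}.

\appendix

\section{Lower bounds}\label{app:lower}

Let $O$ be any Hermitian unitary on the last $n-1$ qubits.
Following \cite{ZG}, consider
\[
H^\theta=M(\cos\theta\,Z+\sin\theta\,X)\otimes O,\qquad H_0=H^0.
\]
(If $O$ is a tensor power of the Hadamard matrix, the family also meets the coefficient bound $|\mu_P|\le1$ of \cite{FKM} whenever $M\le2^{(n-1)/2}$.)
We have
\begin{equation}\label{eq:family}
\norm{H^\theta-H^{\theta'}}_F=\norm{H^\theta-H^{\theta'}}=2M\bigl|\sin\tfrac{\theta-\theta'}2\bigr|,\qquad
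e^{-iH^\theta t}=\cos(Mt)I-i\sin(Mt)H^\theta/M.
\end{equation}
Purify a general experiment with evolution times $t_1,t_2$, and let $\Psi_\theta$ be its state before the measurement.
With $t=t_1+t_2$, equation \eqref{eq:family} and $\sin^2u\le\min(1,u)$ give
\begin{equation}\label{eq:dist}
\norm{\Psi_\theta-\Psi_{\theta'}}^2\le(\theta-\theta')^2\bigl(|\sin Mt_1|+|\sin Mt_2|\bigr)^2\le2(\theta-\theta')^2\min(2,Mt).
\end{equation}
For the outcome distributions $p_\theta$ of any measurement,
\begin{equation}\label{eq:hell}
\sum_o\Bigl(\sqrt{p_\theta(o)}-\sqrt{p_{\theta'}(o)}\Bigr)^2\le\norm{\Psi_\theta-\Psi_{\theta'}}^2.
\end{equation}
Set $\theta_1=2\arcsin\frac{(1-\gamma)\epsilon}{2M}$ and $\theta_2=2\arcsin\frac\epsilon{2M}$.
Then $H^\theta$ is close for $|\theta|\le\theta_1$, and $H^{\theta_2}$ is far.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Since $\epsilon\le M/4$, the difference $\vartheta=\theta_2-\theta_1$ satisfies $\vartheta\le2\gamma\epsilon/M\le1/2$.
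By \eqref{eq:dist} and \eqref{eq:hell}, the Bhattacharyya coefficient of one experiment obeys
\[
\sum_o\sqrt{p_{\theta_1}(o)p_{\theta_2}(o)}\ge1-\vartheta^2\min(2,Mt)\ge e^{-2\vartheta^2\min(2,Mt)}.
\]
This holds after every history.
Induction from the last experiment backwards shows that the coefficient of the complete records is at least $e^{-4\vartheta^2N}$, and at least $e^{-2\vartheta^2MT}$.
If both error probabilities are at most $\delta$, data processing bounds the same coefficient by $2\sqrt{\delta(1-\delta)}$.
Therefore
\[
\min(2N,MT)\ge\frac1{4\vartheta^2}\ln\frac1{4\delta(1-\delta)}=\Omega\!\left(\frac{M^2\ln(1/\delta)}{\gamma^2\epsilon^2}\right).\qedhere
\]
\end{proof}

\begin{proof}[Proof of the converse in Theorem~\ref{thm:online}]
Before the change, draw $\theta$ independently at each step, uniformly from the five points $\alpha_j=j\theta_1/2$ with $-2\le j\le2$.
After the change, use $\theta_2$.
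For a given experiment, let $p$ and $p'$ be the resulting outcome distributions before and after the change.

By \eqref{eq:family}, $\Psi_\theta$ is a trigonometric polynomial of degree at most two.
Interpolation gives
\[
\Psi_{\theta_2}=\sum_j\Psi_{\alpha_j}\prod_{k\ne j}\frac{\sin((\theta_2-\alpha_k)/2)}{\sin((\alpha_j-\alpha_k)/2)}.
\]
The coefficients are $\bigO_\gamma(1)$, because $\theta_2/\theta_1=\bigO_\gamma(1)$.
By Cauchy--Schwarz, $p'\le C_\gamma p$ pointwise for some constant $C_\gamma$.
Convexity of the squared Hellinger distance, with \eqref{eq:dist} and \eqref{eq:hell}, gives
\begin{equation}\label{eq:kl}
D_{\mathrm{KL}}(p'\|p)\le\sum_o\frac{(p'-p)^2}p\le\bigl(1+\sqrt{C_\gamma}\bigr)^2\sum_o\bigl(\sqrt{p'}-\sqrt p\bigr)^2=\bigO_\gamma(\epsilon^2/M^2).
\end{equation}

Let $d\ge1$ be the delay, which we may assume finite, and put $k=\lceil2d\rceil$.
If $k>\sqrt A$, then $k\ge(M/\epsilon)^2A^{1/4}$ and we are done.
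Otherwise, there is a multiple $\nu$ of $k$ such that, with no change,
\[
\Pr[N>\nu]>0\qquad\text{and}\qquad\Pr[N\le\nu+k\mid N>\nu]\le k/A.
\]
Indeed, if there were none, then $\E N\le k\sum_{j\ge0}\Pr[N>jk]<A$.
With a change after step $\nu$, the same conditional probability is at least $1/2$ by Markov's inequality.
The first $\nu$ steps have the same law in both cases.
The chain rule, \eqref{eq:kl} and data processing now give
\[
k\cdot\bigO_\gamma(\epsilon^2/M^2)\ge\tfrac12\ln(A/k)-\ln2\ge\tfrac18\ln A,
\]
where the last step uses $k\le\sqrt A$ and $A\ge4^8$.
\end{proof}

\section{Classical certification complexity}\label{app:classical}

The bounds above do not restrict the description of $H_0$.
When $H_0$ has $\mathbf m$ Pauli terms, the bases can be computed from a truncated series, as in \cite{FKM}.
We count exact arithmetic operations and square roots.

\begin{proposition}
Let $l\ge1$ be the least integer with $(l+1)!\ge3M/\epsilon$.
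The upper bounds of Theorems~\ref{thm:cert} and~\ref{thm:online} can be achieved with $\mathrm{poly}(n,l,\mathbf m^l)$ operations per experiment to compute the measurement bases.
\end{proposition}

\begin{proof}
The coefficient of $s^{2j}$ in $U_{H_0}(s)$ has norm at most $2^{-j}/j!$.
In \eqref{eq:hyp} and in the definition of $D(s)$, replace $U_{H_0}(s)$ by its terms with $j\le l$.
The bound $\norm f_r\le1$ still holds, and Proposition~\ref{prop:test} does not need a normalized hypothesis.
The value $D(0)$ is unchanged.
On $\D$, the function $D(s)$ changes by at most $1/(l+1)!\le\frac13\sqrt{\xi_*}$ in norm.
With \eqref{eq:D}, this gives $\norm{D(s)}_F^2\le\bar\xi$.
So Lemma~\ref{lem:prob} and all its consequences hold as stated.

The truncated $f$ is a sum of at most $(l+1)^2\mathbf m^l$ fixed product vectors with polynomial coefficients.
The updates \eqref{eq:erase} and \eqref{eq:click} remove tensor factors without increasing the number of terms.
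The degrees remain at most $2l+n$.
For polynomials $g=\sum_js^jg^{(j)}$ and $\tilde g=\sum_js^j\tilde g^{(j)}$, Parseval's identity gives
\[
\langle g,\tilde g\rangle_r=\sum_jr^{2j}\langle g^{(j)},\tilde g^{(j)}\rangle.
\]
Each $\omega$ and $\zeta_k$ is therefore determined by polynomially many overlaps of product vectors, and each overlap costs $\bigO(n)$ operations.
The tilts \eqref{eq:final} are needed only at the real value of $s$ in use, where they are ratios of sums of such overlaps.
\end{proof}

The truncation order $l$ is independent of $n$, whereas the order used in \cite{FKM} grows as $\ln(nM^2/\epsilon^2)$.

\end{document}
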